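# Features that make every target Probabilistically Lipschitz

Claude

*Autonomous unpublished manuscript*

## A characterization, and the price of derandomization

### Abstract

We ask which hypothesis classes admit a low-dimensional feature map, chosen without labels, under which every member of the class satisfies Probabilistic Lipschitzness (PL). For random feature maps, these are exactly the classes with the strong Erdős–Hajnal property for measures, and we determine the optimal PL exponent of every class in every dimension. The randomness cannot be removed for free. For a finite subclass $F$, a fixed map may need $\Theta(\log\log|F|)$ features where a random map needs a constant number. We determine this worst-case cost up to an additive constant.

## 1 Introduction

A niceness assumption that refers to distances is an assumption about the features as much as about the learning task. Probabilistic Lipschitzness is such an assumption. It bounds, by a function $\phi(\lambda)$, the mass of points that have a differently labeled point within distance $\lambda$. It is due to Urner et al. [2011] and is closely related to a condition of Steinwart and Scovel [2007]. Urner and Ben-David [2013] show that, for $\phi(\lambda)=\lambda^n$ on $[0,1]^d$, Nearest Neighbor learning needs $O(\epsilon^{-1-d/n})$ examples. They close by proposing PL as an objective for feature learning.

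In this paper, we determine when that objective can be met. Suppose that we know the marginal distribution and a class $H$ that contains the labeling function, but have seen no labels. Can we map the data to a bounded number of features so that PL holds, whichever member of $H$ is the target?

If the map may be random, one parameter $\kappa(H)$ gives the answer. The optimal PL exponent in dimension $d$ is $\kappa(H)\,d$, and if $\kappa(H)=0$ then no nontrivial PL guarantee is possible. Our main result is that fixed maps are strictly weaker, already for a class of VC dimension at most 2, and we find the worst-case size of the gap. We also show that these distinctions disappear under a relaxation of PL along the lines suggested by Urner and Ben-David [2013].

The analogous question for embeddings into halfspaces was studied by Ben-David et al. [2002]. PL and its variants have been used to select or assess representations (McNamara et al. [2016], Pentina and Ben-David [2018], Rimanic et al. [2020]). That line of work starts from given candidate representations. To our knowledge, the existence of a good one has not been studied.

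The closest technical work is in combinatorial geometry. Every VC class has spanning paths with few crossings (Chazelle and Welzl [1989]), but projective planes have no bounded partitions with few crossed cells (Alon et al. [1987]). Halfspaces do have such partitions (Matoušek [1992]), and our upper bounds for PL use a minimax version of Matoušek's greedy construction. His argument removes a dependence on the number of hyperplanes by a geometric "test set" lemma. The strong Erdős–Hajnal property is an abstract consequence of such geometry (Alon et al. [2005], Chernikov and Starchenko [2018]), and projective planes fail it. Our main lower bound identifies an obstruction to partitioning that persists when this property holds.

**Notation** Let $H\subseteq\{0,1\}^{\mathcal X}$. We identify hypotheses with subsets of $\mathcal X$. All distributions $\mu$ over $\mathcal X$ (*marginals*) and $\nu$ over $H$ are finitely supported, and no constant depends on the supports. One may think of $\mu$ as a weighted unlabeled pool of arbitrary size. Once $\mu$ is given, subsets and partitions are taken within its support. We say that $h$ *cuts* a set $A$ if $h$ is not constant on $A$. For a partition $\mathcal P$, we let $\mathrm{cut}(h,\mathcal P)$ be the total mass of the cells that $h$ cuts. The cube $[0,1]^d$ carries the maximum norm. For fixed $d$, using the Euclidean norm instead changes scales only by a constant factor.

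## 2 Probabilistically Lipschitz representations

**Motivation** A single labeling function $h$ is perfectly Lipschitz under the feature $x\mapsto h(x)$. The problem has content only if the features are chosen before the target. The number of features must also be limited, since we could otherwise send all points to distinct vertices of a cube. We therefore let the map depend on $H$ and $\mu$, but not on the target, and ask for a dimension and a PL function that work for all $\mu$.

**Definition** For a marginal $\mu$ and a map $\Psi:\operatorname{supp}\mu\to[0,1]^d$, let $B_\lambda(x)=\{y\in\operatorname{supp}\mu:\|\Psi(x)-\Psi(y)\|<\lambda\}$ and
$$\mathrm{PL}_\Psi(h,\lambda)=\mu\{x: h\text{ cuts }B_\lambda(x)\}.$$
This is the quantity that the PL condition bounds, evaluated in the feature space.

**Definition 1** (Representation)**.** The class $H$ has a *random representation* in dimension $d$ with *profile* $\phi$ if, for every marginal $\mu$, there is a random map $\Psi$ into $[0,1]^d$ such that
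$$\mathbb E_\Psi[\mathrm{PL}_\Psi(h,\lambda)]\le\phi(\lambda)\qquad\text{for all }h\in H\text{ and }\lambda>0.$$
The representation is *fixed* if $\Psi$ can always be taken deterministic.

Suppose that the profile is $C\lambda^n$, and fix a target. By Markov's inequality at the scales $2^{-j}$, with probability $1-\delta$ a single draw of $\Psi$ satisfies PL with function $O(\lambda^n\ln^2(\mathrm e/\lambda)/\delta)$ at all scales $\lambda\le1$. So the learning guarantees under PL apply to random representations as well.

**Definition 2** (Crossing exponent)**.** For $0<t<1$, let
$$\mathrm{cr}_H(t)=\sup_{\mu,\nu}\ \min_{A:\,\mu(A)\ge t}\nu\{h: h\text{ cuts }A\},\qquad \kappa(H)=\sup_{0<t<1}\frac{\ln \mathrm{cr}_H(t)}{\ln t}\in[0,\infty].$$

Thus $\kappa(H)>0$ if and only if $\mathrm{cr}_H(t)<1$ for some $t$. Equivalently, there is a $\delta>0$ such that, for all $\mu$ and $\nu$, the function $(x,h)\mapsto h(x)$ is constant on some rectangle $A\times G$ with $\mu(A),\nu(G)\ge\delta$. This is the *strong Erdős–Hajnal property*, in its form for measures.

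The function $\mathrm{cr}_H$ is nondecreasing and satisfies $\mathrm{cr}_H(st)\le \mathrm{cr}_H(s)\,\mathrm{cr}_H(t)$. To see the inequality, choose $A$ for $s$. Then condition $\mu$ on $A$, condition $\nu$ on cutting $A$ (if this has positive probability), and choose a subset of $A$ for $t$. Writing $\kappa=\kappa(H)$, we obtain
$$\mathrm{cr}_H(t)\ge t^{\kappa}\ \text{ for all }t,\qquad\quad \mathrm{cr}_H(t)\le t^{a}\ \text{ for each }a<\kappa\text{ and all small enough }t.\tag{1}$$
The first bound is the definition. For the second, take $a'>a$ and $t_0$ with $\mathrm{cr}_H(t_0)\le t_0^{a'}$, and note that $\mathrm{cr}_H(t)\le(t/t_0)^{a'}$ for all $t$.

**Examples of crossing exponents**

**Halfspaces** For halfspaces in $\mathbb R^k$ we have $\kappa=1/k$. The cutting lemma (Chazelle and Friedman [1990]) divides space into $O(s^k)$ cells, each cut by $\nu$-mass at most $1/s$. The heaviest cell shows that $\mathrm{cr}(t)=O(t^{1/k})$. Conversely, a subset of density $t$ in the grid $[m]^k$ takes at least $t^{1/k}m$ values in some coordinate. A random axis-parallel halfspace and $m\to\infty$ give $\mathrm{cr}(t)\ge t^{1/k}/k$.

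**Projective planes** This example goes back to Alon et al. [1987]. Let $F$ consist of the lines of a plane of order $w$, and let $\mu,\nu$ be uniform. Suppose $\mu(A)\ge t\ge 2/w$, so that $A$ lies in no line. The number of points of $A$ on a random line has mean at least $tw$ and variance at most its mean. By Chebyshev's inequality, $\mathrm{cr}_F(t)\ge1-1/(tw)$. The disjoint union of all these planes thus has VC dimension 2 and $\kappa=0$.

## 3 Representing a class under Probabilistic Lipschitzness

We treat random representations first and then turn to fixed ones. All proofs are in the appendix.

**Upper bound** A positive crossing exponent yields a polynomial profile, even with a single feature.

**Theorem 3.** *Let $\kappa(H)>0$.*

*(a) For every $d\ge 1$ and $0<n<\kappa(H)\,d$, the class $H$ has a random representation in dimension $d$ with profile $C\lambda^n$, for some constant $C$.*

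*(b) For every $L>1$ and $n>0$, it has a random representation with profile $(L\lambda)^n$ in some finite dimension.*

**Lower bound** The threshold $\kappa(H)\,d$ is optimal for every class.

**Theorem 4.** *Let $H$ have a random representation in dimension $d$ with profile $\phi$, and let $N_\lambda=(\lfloor1/\lambda\rfloor+1)^d$. Then, for all $\lambda>0$ and $0<\epsilon<1$,*
$$\phi(\lambda)\ge(1-\epsilon)\,\mathrm{cr}_H(\epsilon/N_\lambda).$$
*In particular, if $\kappa(H)$ is finite then $\phi(\lambda)=\Omega(\lambda^{\kappa(H)d})$ as $\lambda\to 0$. If $\kappa(H)=0$ then $\phi(\lambda)\ge1$ for all $\lambda$.*

The best possible ratio $d/n$, which governs the Nearest Neighbor bound under PL, is therefore $1/\kappa(H)$ (as an infimum). The two theorems also give a dichotomy. If $\phi(\lambda)<1$ can be guaranteed at one scale in some dimension, then a polynomial profile can be guaranteed at all scales in dimension one.

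**The price of fixing the features** For a finite class $F$ with $|F|\ge16$, let
$$R(F)=\frac{\ln|F|}{\ln\ln|F|}.$$
In the next two theorems, $n>0$, $L>1$ is not an integer, and $q=\lceil L\rceil$. The $O(1)$ terms may depend on $H$, $L$ and $n$, but not on $F$.

**Theorem 5.** *If $\kappa(H)>0$, then every such $F\subseteq H$ has a fixed representation with profile $(L\lambda)^n$ in dimension at most*
$$\log_qR(F)+O(1).$$

**Theorem 6.** *There is a class $H^*$ of VC dimension at most 2 with $\kappa(H^*)>0$ and the following properties.*

*(a) Every fixed representation of $H^*$, in any finite dimension, has $\phi(\lambda)\ge1$ for all $\lambda$.*

*(b) There are arbitrarily large finite $F\subseteq H^*$ for which every fixed representation with profile $(L\lambda)^n$ has dimension at least*
$$\log_qR(F)-O(1).$$

So one random feature gives every target in $H^*$ a polynomial profile, while no finite number of fixed features gives any guarantee. For integer $L\ge 2$, monotonicity in $L$ still yields the order $\Theta(\log\log|F|)$.

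The table lists the number of features needed for finite subclasses $F$, in the worst case over classes $H$ of each kind.

| $\phi(\lambda)=(L\lambda)^n$ | Random map | Fixed map |
|---|---|---|
| $\kappa(H)>0$ | $O(1)$ | $\log_q\ln\lvert F\rvert-\log_q\ln\ln\lvert F\rvert\pm O(1)$ |
| $\mathrm{VC}(H)<\infty$ | $\Theta(\log\lvert F\rvert)$ | $\Theta(\log\lvert F\rvert)$ |

The lower bounds in the second row follow from Theorem 4 applied to projective planes. For the upper bounds, recall the *dual shatter function* $\pi^*(m)$, the largest number of cells in the partition generated by $m$ members of $H$. It is polynomially bounded for VC classes, so we can send the cells generated by $F$ to distinct vertices of a cube of dimension $O(\log|F|)$.

**Relaxing the condition** PL counts a neighborhood as heterogeneous however small its minority is. Urner and Ben-David [2013] suggest a low noise condition on the degree of heterogeneity instead. We formalize this by bounding the mean
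$$\mathrm{Het}_\Psi(h,\lambda)=\mathbb E_{x\sim\mu}\Big[\Pr_{y\sim\mu}\big[h(y)\ne h(x)\mid y\in B_\lambda(x)\big]\Big],$$
which gives tail bounds through Markov's inequality. A *relaxed* representation is defined as in Definition 1, with $\mathrm{Het}$ in place of $\mathrm{PL}$. Spanning paths with few crossings show that the relaxed objective can be met exactly for the classes of finite VC dimension.

**Theorem 7.** *If $\pi^*(m)=O(m^k)$ with $k>1$, then for every $0<a<1/k$ the class $H$ has a fixed relaxed representation in dimension one with profile $C\lambda^a$. If $\mathrm{VC}(H)=\infty$, then every random relaxed representation has $\phi(\lambda)\ge1/2$ for all $\lambda$.*

## 4 Discussion

We have found three strictly increasing families of classes: those with polynomial profiles under fixed representations, under random representations, and under relaxed representations. Both separations occur at VC dimension at most 2. Used as an objective for label-free feature learning, PL therefore rejects all bounded-dimensional feature maps for some classes that are easy to learn. The relaxed condition does not have this defect.

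Our results concern existence, and we make no claim of computational efficiency. It would be interesting to know when the maps can be computed efficiently and extended to points outside the unlabeled pool. We also leave open which classes attain the critical exponent $n=\kappa(H)\,d$.

## References

Noga Alon, David Haussler, and Emo Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik-Chervonenkis dimension. In *Symposium on Computational Geometry*, 1987.

Noga Alon, János Pach, Rom Pinchasi, Radoš Radoičić, and Micha Sharir. Crossing patterns of semi-algebraic sets. *Journal of Combinatorial Theory, Series A*, 111, 2005.

Shai Ben-David, Nadav Eiron, and Hans Ulrich Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

Aline Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

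Bernard Chazelle and Joel Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10, 1990.

Bernard Chazelle and Emo Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

Artem Chernikov and Sergei Starchenko. Regularity lemma for distal structures. *Journal of the European Mathematical Society*, 20, 2018.

Paul Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11, 1959.

David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

Jan Hązła, Thomas Holenstein, and Elchanan Mossel. Product space models of correlation: between noise stability and additive combinatorics. *Discrete Analysis*, 2018.

Jingbo Liu, Thomas Courtade, Paul Cuff, and Sergio Verdú. A forward-reverse Brascamp-Lieb inequality: entropic duality and Gaussian optimality. *Entropy*, 20, 2018.

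Katalin Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

Jiří Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8, 1992.

Daniel McNamara, Cheng Soon Ong, and Robert C. Williamson. A modular theory of feature learning. arXiv:1611.03125, 2016.

Elchanan Mossel, Ryan O'Donnell, Oded Regev, Jeffrey Steif, and Benny Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami-Beckner inequality. *Israel Journal of Mathematics*, 154, 2006.

Anastasia Pentina and Shai Ben-David. Multi-task kernel learning based on probabilistic Lipschitzness. In *Algorithmic Learning Theory (ALT)*, 2018.

Luka Rimanic, Cedric Renggli, Bo Li, and Ce Zhang. On convergence of nearest neighbor classifiers over feature transformations. arXiv:2010.07765, 2020.

Ingo Steinwart and Clint Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35, 2007.

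Ruth Urner and Shai Ben-David. Probabilistic Lipschitzness: a niceness assumption for deterministic labels. Workshop paper, 2013.

Ruth Urner, Shai Ben-David, and Shai Shalev-Shwartz. Access to unlabeled data can speed up prediction time. In *International Conference on Machine Learning (ICML)*, 2011.

## A Proofs

The lower bounds share one observation. The cube splits into $N_\lambda$ boxes of diameter less than $\lambda$. For any map $\Psi$, their preimages form a partition $\mathcal P_\Psi$ with at most $N_\lambda$ cells. The cell of $x$ is contained in $B_\lambda(x)$, so
$$\mathrm{PL}_\Psi(h,\lambda)\ge \mathrm{cut}(h,\mathcal P_\Psi).\tag{2}$$

*Proof of Theorem 4.* Fix $\mu$ and $\nu$, and let $c$ be the minimum of $\nu\{h\text{ cuts }A\}$ over sets with $\mu(A)\ge\epsilon/N_\lambda$. For any $\Psi$, the cells of $\mathcal P_\Psi$ of mass at least $\epsilon/N_\lambda$ have total mass at least $1-\epsilon$. By (2),
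$$\mathbb E_{h\sim\nu}[\mathrm{PL}_\Psi(h,\lambda)]\ge(1-\epsilon)c.$$
Averaging over $\Psi$ gives $\phi(\lambda)\ge(1-\epsilon)c$. Now take the supremum over $\mu,\nu$. By (1), $\phi(\lambda)\ge(1-\epsilon)(\epsilon/N_\lambda)^{\kappa}$. The two consequences follow by taking $\epsilon=1/2$ and $\epsilon\to0$, respectively. □

For Theorem 6, we build hypotheses from a few points of a random subcube. A hypothesis vanishes on half of the cube for each coordinate that its subcube fixes. This gives large constant rectangles, unless the marginal concentrates near one subcube. Near a subcube, the incidence graph will be a forest, which also gives large rectangles. Globally, however, the hypotheses will be rich enough to cut almost all of any small partition.

Let $X=\{0,1\}^K\times[3^K]$. A *random tuple* $(x^1,\dots,x^r)$ is generated in two steps.

1. Draw a *pattern* $\sigma\in\{0,1,*\}^K$ with independent entries, equal to $0,1,*$ with probabilities $\frac14,\frac14,\frac12$. Let $I(\sigma)=\{i:\sigma_i\neq *\}$.
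2. Draw $x^1,\dots,x^r$ independently and uniformly from the points of $X$ that agree with $\sigma$ on $I(\sigma)$.

The next lemma is a hitting inequality of the kind studied by Mossel et al. [2006] and Hązła et al. [2018]. We need its exponent to be independent of $r$. The proof uses the coordinatewise coupling of Marton [1986]. For the entropic view of such inequalities, see Liu et al. [2018].

**Lemma 8.** *If $A_1,\dots,A_r\subseteq X$ have densities $\alpha_1,\dots,\alpha_r>0$, then*
$$\Pr[x^s\in A_s\text{ for all }s]\ \ge\ \prod_{s=1}^r\alpha_s^{7}.$$

*Proof.* Let $U$ be uniform on $\{0,1\}^r$ and let $V$ be uniform on the two constant strings. The columns $(x^1_i,\dots,x^r_i)$, for $i\le K$, are independent with law $P=\frac12U+\frac12V$. Column $K+1$ is uniform and independent of them.

We first treat one column. Let $\rho_1,\dots,\rho_r$ be laws on $\{0,1\}$ with $\rho_s(1)=(1+b_s)/2$, and let $D_s$ be the relative entropy of $\rho_s$ with respect to a fair bit. Pinsker's inequality and the $\chi^2$ bound give $b_s^2/2\le D_s\le b_s^2$. We claim that some coupling $\pi$ of the $\rho_s$ satisfies
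$$\mathrm{KL}(\pi\|P)\le7\sum_sD_s.\tag{3}$$

Suppose that all $|b_s|\le\frac12$. Let $U'$ be the product law with means $(1+2b_s)/2$, and let $\pi=\frac12U'+\frac12V$. This has the required marginals. By convexity,
$$\mathrm{KL}(\pi\|P)\le\tfrac12\mathrm{KL}(U'\|U)\le2\sum_sb_s^2\le4\sum_sD_s.$$
Otherwise $\sum_sD_s>\frac18$, and we take the product coupling. As $P\ge U/2$,
$$\mathrm{KL}(\pi\|P)\le\ln2+\sum_sD_s\le(8\ln2+1)\sum_sD_s.$$
This proves (3).

Now let $\mu_s$ be uniform on $A_s$. Generate $(y^1,\dots,y^r)$ column by column. At step $i\le K$, use (3) to couple the conditional laws of coordinate $i$ under $\mu_s$ given $y^s_1,\dots,y^s_{i-1}$. At step $K+1$, use the product coupling of the conditional laws. Each $y^s$ then has law $\mu_s$.

Let $\Pi$ be the resulting joint law, and let $\mathbf P$ be the law of a random tuple. The chain rule, applied to $\Pi$ and to each $\mu_s$, gives
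$$\mathrm{KL}(\Pi\|\mathbf P)\le7\sum_s\mathrm{KL}(\mu_s\|\mathrm{Unif}(X))=7\sum_s\ln(1/\alpha_s).$$
Since $\Pi$ is supported on $A_1\times\dots\times A_r$, the left side is at least $-\ln\mathbf P(A_1\times\dots\times A_r)$. □

We combine this with the deletion method of Erdős [1959].

**Lemma 9.** *There is a constant $c\ge1$ such that, for every $r\ge3$, some class $H_r$ over a finite domain $X_r$ satisfies the following.*

1. *$\ln|H_r|\le c\,r\ln r$.*
2. *Two distinct members of $H_r$ share at most one point.*
3. *Under the uniform marginal, for every partition $\mathcal P$ into at most $r$ cells, some $h\in H_r$ has $\mathrm{cut}(h,\mathcal P)\ge1-1/r$.*
4. *$\mathrm{cr}_{H_r}(1/64)\le63/64$.*

*Proof.* Set
$$p=r^{-14r},\qquad \Delta=16r/p,\qquad K=\lceil96\ln(2r^2\Delta)\rceil.$$
Let $X_r=X$ be as above, so that $|X|=6^K$. Draw $M=\Delta|X|$ independent random tuples, each with its own pattern. Call a pattern, and a tuple drawn with it, *admissible* if $|I(\sigma)|\ge K/4$. By Hoeffding's inequality, admissibility fails with probability at most $\mathrm e^{-K/8}\le p/2$.

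*Many tuples hit any $r$ large sets.* Fix sets $A_1,\dots,A_r$ of density at least $r^{-2}$. By Lemma 8, a tuple is admissible and lies in $A_1\times\dots\times A_r$ with probability at least $p/2$. The number of such tuples therefore has mean at least $8r|X|$. By the Chernoff bound, it is at most $4r|X|$ with probability at most $\mathrm e^{-r|X|}$. There are at most $2^{r|X|}$ choices of the sets, and $(2/\mathrm e)^{r|X|}<\frac12$. So, with probability greater than $\frac12$:

(∗) Every product of $r$ sets of density at least $r^{-2}$ contains more than $|X|$ of the admissible tuples, counted with multiplicity.

*Few cycles stay near a subcube.* Let $\Gamma$ be the bipartite graph that joins each index in $[M]$ to the points of its tuple. For an admissible pattern $\sigma$, let $S_\sigma\subseteq\{0,1\}^K$ consist of the strings that disagree with $\sigma$ on at most a quarter of $I(\sigma)$. Let $Y_\sigma=S_\sigma\times[3^K]$. By Hoeffding's inequality, $S_\sigma$ has density $\beta\le\mathrm e^{-|I(\sigma)|/8}\le\mathrm e^{-K/32}$. Call a cycle of $\Gamma$ *local* if all its points lie in one such $Y_\sigma$.

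Let $T$ be the transition matrix on $\{0,1\}^K$ that flips each bit independently with probability $\frac14$. It is positive semidefinite. The hypercontractive inequality (Bonami [1970]) states that $\langle f,Tf\rangle\le\|f\|_{3/2}^2$, with inner product and norms taken under the uniform measure. For $f$ supported on $S_\sigma$, Hölder's inequality bounds the right side by $\beta^{1/3}\|f\|_2^2$. Hence the principal submatrix $W$ of $T$ on $S_\sigma$ has nonnegative eigenvalues, each at most
$$\beta^{1/3}\le\mathrm e^{-K/96}\le\frac1{2r^2\Delta}.$$

Let $x\neq y$ be points with binary parts $u,v$. Two specified entries of a random tuple equal $x$ and $y$ with probability $T(u,v)/(2^K9^K)$. The tuple thus contains both points with probability at most $r^2T(u,v)/(2^K9^K)$. A cycle of length $2\ell$ uses $\ell$ distinct indices, whose tuples are independent. We sum over the indices, the last coordinates of the points, and their binary parts. The expected number of cycles of length $2\ell$ with all points in $Y_\sigma$ is then at most
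$$M^\ell\,3^{K\ell}\Big(\frac{r^2}{2^K9^K}\Big)^{\ell}\operatorname{tr}(W^\ell)=(r^2\Delta)^\ell\operatorname{tr}(W^\ell)\le2^K2^{-\ell}.$$
Summing over $\ell\ge2$ and over at most $3^K$ patterns, the expected number of local cycles is at most $|X|/2$. So, with probability at least $\frac12$, there are at most $|X|$ of them.

Fix an outcome in which both this and (∗) hold. Delete the inadmissible tuples, and delete one index from each local cycle. Let $H_r$ consist of the point sets of the surviving tuples, and keep one index and its pattern for each such set. By (∗), every product of $r$ sets of density at least $r^{-2}$ contained a tuple that was not deleted. So some member of $H_r$ meets all $r$ sets.

*Properties 1–3.* We have $\ln|H_r|\le\ln\Delta+K\ln6=O(r\ln r)$. A hypothesis with pattern $\sigma$ lies in $Y_\sigma$, so two hypotheses sharing two points would form a local cycle.

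Given a partition into at most $r$ cells, list its cells of density at least $r^{-2}$ as $A_1,\dots,A_r$, with repetitions if needed. The other cells have total mass at most $1/r$. Some $h\in H_r$ meets every $A_s$. Since $|h|\le r<6^K/r^2\le|A_s|$, it cuts every $A_s$.

*Property 4.* Let $\mu$ and $\nu$ be arbitrary.

Suppose first that $\mu(Y_\sigma)<\frac12$ for every admissible $\sigma$. Then, for each $h\in H_r$, a $\mu$-random point disagrees with the pattern $\sigma(h)$ on at least $\frac12\cdot\frac K{16}$ fixed coordinates in expectation. Averaging over $\nu$,
$$\sum_{i=1}^K\sum_{b\in\{0,1\}}\mu\{x:x_i=1-b\}\cdot\nu\{h:\sigma(h)_i=b\}\ge\frac K{32}.$$
Some term is at least $1/64$, and so are both of its factors. The hypotheses counted by the second factor vanish on $A=\{x:x_i=1-b\}$, as required.

Suppose now that $\mu(Y_\sigma)\ge\frac12$ for some admissible $\sigma$. Let $\mu'$ be $\mu$ conditioned on $Y_\sigma$. It suffices to find a set $A$ with $\mu'(A)\ge1/32$ that is left uncut by $\nu$-mass at least $1/32$. If $\mu'$ has an atom of mass at least $\frac14$, take that singleton. If $\nu$ has an atom $h$ of mass at least $\frac14$, take the heavier of the two label classes of $h$. So assume that all atoms of $\mu'$ and $\nu$ have mass below $\frac14$.

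The incidence graph between $Y_\sigma$ and $H_r$ is a forest. Root its components. Every edge joins a vertex to its parent, so the incident pairs have $(\mu'\times\nu)$-mass at most $\frac14+\frac14$. Mark each vertex independently with probability $\frac12$, and *select* the marked vertices that have no marked parent. Let $A$ be the set of selected points and $G$ the set of selected hypotheses.

No two selected vertices are adjacent, so every $h\in G$ vanishes on $A$. For a non-incident pair $(x,h)$, the vertices $x$, $h$ and their parents, where these exist, are distinct. Both $x$ and $h$ are therefore selected with probability at least $1/16$. Thus $\mathbb E[\mu'(A)\nu(G)]\ge1/32$, and some marking gives the required set. □

*Proof of Theorem 6.* Let the domain be the disjoint union of the $X_r$. Let $H^*=\bigcup_{r\ge3}H_r$, with hypotheses extended by zero. Two distinct members share at most one point, so no three points are shattered.

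We claim that $\mathrm{cr}_{H^*}(1/192)\le63/64$, which gives $\kappa(H^*)>0$. If $\mu(X_r)\ge\frac13$ for some $r$, apply property 4 to $\mu$ conditioned on $X_r$ and $\nu$ conditioned on $H_r$. (If $\nu(H_r)=0$, take $A=X_r$.) The other hypotheses vanish on $X_r$. If there is no such $r$, the sets $X_r$ can be divided into two groups, each of mass at least $\frac13$. A hypothesis cuts at most one of the two unions, so one union is cut by $\nu$-mass at most $\frac12$.

For the uniform marginal on $X_r$, inequality (2) and property 3 show that every map $\Psi$ satisfies
$$N_\lambda\le r\quad\Longrightarrow\quad\max_{h\in H_r}\mathrm{PL}_\Psi(h,\lambda)\ge1-1/r.\tag{4}$$
Letting $r\to\infty$ proves (a).

For (b), take $F=H_r$. The partition generated by $H_r$ is never cut, so $2^{|H_r|}>r$, and these classes are arbitrarily large. Fix $\lambda$ with $1/q<\lambda<1/L$. Then $N_\lambda=q^d$ and $(L\lambda)^n<1$. For large $r$, (4) forces $q^d>r$. Since $y/\ln y$ increases for $y\ge\mathrm e$, property 1 gives
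$$R(H_r)\le\frac{cr\ln r}{\ln(cr\ln r)}\le cr.$$
Hence $d\ge\log_qR(H_r)-\log_qc$. □

The upper bounds use two lemmas. The first turns partitions into features.

**Lemma 10.** *Let $q\ge2$ be an integer, $0<\eta<1/q$, and $\gamma=(1-q\eta)/(q-1)$. Suppose that every marginal has a random partition $\mathcal P$ into at most $q^d$ cells with $\mathbb E[\mathrm{cut}(h,\mathcal P)]\le\eta^n$ for all $h\in H$. Then $H$ has a random representation in dimension $d$ with profile $(\lambda/\gamma)^n$. If the partitions are deterministic, the representation is fixed.*

*Proof.* Let $\mathcal P_0$ be the trivial partition. Obtain $\mathcal P_j$ by applying the assumption, with fresh randomness, to the conditional marginal on each cell of $\mathcal P_{j-1}$. A cell can be cut only if its parent is cut. By induction, $\mathbb E[\mathrm{cut}(h,\mathcal P_j)]\le\eta^{nj}$.

Give the children of each cell distinct vectors in $\{0,\frac1{q-1},\dots,1\}^d$. Let $v_j(x)$ be the vector of the cell of $\mathcal P_j$ that contains $x$, and set
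$$\Psi(x)=(1-\eta)\sum_{j\ge1}\eta^{j-1}v_j(x)\in[0,1]^d.$$
If $x$ and $y$ are first separated by $\mathcal P_j$, then
$$\|\Psi(x)-\Psi(y)\|\ge\frac{(1-\eta)\eta^{j-1}}{q-1}-\eta^j=\gamma\eta^{j-1}.$$
So, for $\gamma\eta^j<\lambda\le\gamma\eta^{j-1}$, the set $B_\lambda(x)$ lies within one cell of $\mathcal P_j$. It follows that $\mathbb E[\mathrm{PL}_\Psi(h,\lambda)]\le\eta^{nj}\le(\lambda/\gamma)^n$. For $\lambda>\gamma$ the bound is trivial. □

For non-integer $L>1$, the choice
$$q=\lceil L\rceil,\qquad \eta=\frac1q\Big(1-\frac{q-1}L\Big)\tag{5}$$
gives $\gamma=1/L$, and hence the profile $(L\lambda)^n$.

**Lemma 11.** *For every marginal $\mu$, every $0<t<1$ and every $m\ge1$, there are random disjoint sets $A_1,\dots,A_m$ with the following properties.*

1. *The mass outside their union is at most $\mathrm e^{-tm}$.*
2. *Each $A_i$ has at most one point or has mass at most $2t$.*
3. *Given $A_1,\dots,A_{i-1}$, each $h\in H$ cuts $A_i$ with probability at most $\mathrm{cr}_H(t)$.*

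*Proof.* At step $i$, let $\mu'$ be $\mu$ conditioned on the points not yet used. If there are none, set $A_i=\emptyset$. Consider the zero-sum game in which one player picks an inclusion-minimal set $A$ with $\mu'(A)\ge t$, the other picks $h\in H$, and the first pays 1 if $h$ cuts $A$. The game is finite, since $H$ has finitely many restrictions to the support.

Shrinking a set creates no cuts. So, by Definition 2, every mixed strategy $\nu$ has a response of cost at most $\mathrm{cr}_H(t)$. By the minimax theorem, there is a distribution over minimal sets that satisfies property 3. Draw $A_i$ from it.

Each step removes at least a $t$ fraction of the remaining mass, which gives property 1. A minimal set with at least two points is the union of two proper subsets, each of $\mu'$-mass below $t$. This gives property 2. □

Let $\mathcal P$ consist of these sets and the remainder. It has at most $m+1$ cells. If $Z_h$ is the number of sets $A_i$ that $h$ cuts, then
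$$\mathrm{cut}(h,\mathcal P)\le2tZ_h+\mathrm e^{-tm}.\tag{6}$$

*Proof of Theorem 3.* Take $0<a<\kappa(H)$ and $m=\lceil(a/t)\ln(1/t)\rceil$. By (1) and (6), as $t\to0$,
$$\mathbb E[\mathrm{cut}(h,\mathcal P)]\le2tm\,t^a+t^a=O\big(t^a\ln(1/t)\big),\tag{7}$$
uniformly in $\mu$ and $h$.

For (a), choose $a>n/d$, and let $q=\lceil(m+1)^{1/d}\rceil$ and $\eta=1/(2q)$. Then $\eta^n=\Omega\big((t/\ln(1/t))^{n/d}\big)$, which exceeds (7) for small enough $t$. Fix such a $t$ and apply Lemma 10.

For (b), decrease $L$ slightly if it is an integer, and use the parameters (5). Choose $t$ so that (7) is at most $\eta^n$, and apply Lemma 10 with $d=\lceil\log_q(m+1)\rceil$. □

*Proof of Theorem 5.* Use the parameters (5), and let $\theta=\eta^n$. By Lemma 10, it suffices to find, for every marginal, one partition into $O(R(F))$ cells with $\mathrm{cut}(h,\mathcal P)\le\theta$ for all $h\in F$.

Fix $0<a<\kappa(H)$. Apply Lemma 11 with $m=\lceil\ln(2/\theta)/t\rceil$, and let $z=\lceil\theta/(4t)\rceil$. By (6), $Z_h<z$ implies $\mathrm{cut}(h,\mathcal P)\le\theta$. By (1) and successive conditioning, $h$ cuts any $z$ specified sets with probability at most $t^{az}$, provided $t$ is small. Since $m=O(1/t)$, for all small enough $t$ we get
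$$\Pr[Z_h\ge z]\le2^mt^{az}\le\exp\Big(-\frac{a\theta}{8t}\ln\frac1t\Big).$$
Set $1/t=16R(F)/(a\theta)$. As $|F|\to\infty$, the right side is $|F|^{-2+o(1)}$. Once $|F|$ exceeds a constant, a union bound over $F$ therefore gives the required partition, with at most $m+1=O(R(F))$ cells. For smaller $F$, use the partition generated by $F$, which has boundedly many cells and is never cut. □

*Proof of Theorem 7.* We use the spanning path theorem (Chazelle and Welzl [1989], with the packing bound of Haussler [1995]). It states that if $\pi^*(m)=O(m^k)$ with $k>1$, then any $m$ points can be ordered so that every $h\in H$ changes value $O(m^{1-1/k})$ times along the order.

Choose $J\ge1$ such that every point of the support has mass above $2^{-J}$. For $j\ge J$, let $\mathcal P_j$ be the partition into singletons. We construct successively coarser partitions $\mathcal P_{J-1},\dots,\mathcal P_1$, with a representative point in each cell. All but at most one cell of $\mathcal P_j$ will have mass above $2^{-j}$, so that $|\mathcal P_j|\le2^j$.

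To obtain $\mathcal P_j$, keep the cells of $\mathcal P_{j+1}$ of mass above $2^{-j}$. Order the other cells by applying the spanning path theorem to their representatives. Merge consecutive cells into groups, closing a group as soon as its mass exceeds $2^{-j}$. Each group has mass at most $2^{1-j}$ and inherits one of its representatives.

Fix $h$, and let $E_j$ be the set of points whose label differs from that of their representative in $\mathcal P_j$. Only $O(2^{j(1-1/k)})$ groups contain old representatives with both labels. Hence $\mu(E_j)\le\mu(E_{j+1})+O(2^{-j/k})$. Since $E_J=\emptyset$, we get $\mu(E_j)=O(2^{-j/k})$.

Order the support so that all cells of all the partitions are intervals. Let $i_j(x)\in\{0,\dots,2^j-1\}$ be the position of the cell of $x$ in $\mathcal P_j$. Set
$$g_j=\frac{2^{-j}}{j(j+1)},\qquad\Psi(x)=\sum_{j\ge1}g_j\,i_j(x)\in[0,1].$$
Distinct cells of $\mathcal P_j$ are at distance at least $g_j$. Let $g_{j+1}<\lambda\le g_j$. If $y\in B_\lambda(x)$ and $h(x)\ne h(y)$, then $x$ or $y$ lies in $E_j$. Thus
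$$\mathrm{Het}_\Psi(h,\lambda)\le\mu(E_j)+\sum_{y\in E_j}\mu(y)\sum_{x\in B_\lambda(y)}\frac{\mu(x)}{\mu(B_\lambda(x))}\le3\mu(E_j).$$
For the last step, split $B_\lambda(y)$ into the points with $\Psi(x)\le\Psi(y)$ and the rest. Each part is contained in $B_\lambda(x)$ for each of its points $x$, and so contributes at most 1 to the inner sum. Finally, $2^{-j/k}=O(\lambda^a)$ for $a<1/k$. Scales $\lambda>g_1$ are covered by the constant.

For the converse, let $\mu$ be uniform on a shattered set of $m$ points, and let $h$ label them uniformly at random. For every $\Psi$, the set $B_\lambda(x)$ contains the cell of $x$ in $\mathcal P_\Psi$. Therefore
$$\mathbb E_h[\mathrm{Het}_\Psi(h,\lambda)]=\frac1{2m}\sum_x\Big(1-\frac1{|B_\lambda(x)|}\Big)\ge\frac12\Big(1-\frac{N_\lambda}m\Big).$$
Average over $\Psi$ and let $m\to\infty$. □
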